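# Neural Networks and Principal Component Analysis: The Landscape from One Hidden Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Baldi and Hornik showed that the quadratic error of a linear network with one hidden layer has, up to equivalence, a single minimum, given by principal component analysis, and that its other critical points are saddles. The usual proofs escape from full rank and rank deficient critical points by two different constructions. This note replaces both by one exact identity for the change in error when a single hidden unit is modified. The sign of a 2 × 2 determinant then gives descent and ascent at every non-optimal critical point, whatever its rank. Apart from elementary calculus and linear algebra, only the diagonalization of a symmetric matrix is used. The same proof applies to arbitrary data and layer sizes.*

**Keywords**—Linear networks, Principal component analysis, Saddle points, Least squares.

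## 1. INTRODUCTION

A layered network of linear units computes a linear map, but its quadratic error is not convex in the weights. A descent algorithm might therefore be expected to meet poor local minima. For one hidden layer, Baldi and Hornik (1989) proved that there are none, and they described all the critical points.

Listing the critical points is the easy part of their theorem. Deciding their nature takes three arguments in the original paper. At a full rank point, an eigenvector is rotated and the first layer is optimized again. At a rank deficient point, generalized inverses are used to restore the rank of the first layer at no cost, after which the second layer can be improved. Local maxima are excluded by convexity.

Later proofs retain the division into cases. Zhou and Liang (2018) allow arbitrary data and use a rank preserving perturbation, a rank increasing one, and a third for ascent. Zhu, Soudry, Eldar, and Wakin (2018) treat nondegenerate points through a regularized problem and quote a separate theorem for the others. Trager, Kohn, and Bruna (2020) and Lejay, Lenotre, and Toubra (2026), who also cover deep networks, work on manifolds of fixed rank and add an argument for points of lower rank. Valavi, Liu, and Ramadge (2020) compute Hessian eigenvalues for matrix factorization, separately for zero, deficient, and full rank. The shortest argument known to me is that of Ha, Liu, and Barber (2018, Theorem 1), which is valid for general losses. It too has two cases, and it uses singular vectors of both the product and the gradient. To recover the Baldi–Hornik theorem from it, one must still whiten the inputs, apply the Eckart–Young theorem, list the critical points, and exclude maxima. (Low-rank approximation is also treated in the blog *Race to the bottom*, whose text I could not consult for this comparison.)

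The proof below has no division by rank. It rests on one observation: a critical point is a saddle as soon as some hidden unit produces less output than the variance available in some unused direction. A unit carrying a minor component and a unit carrying nothing are covered alike. Whitening, singular value decompositions, generalized inverses, Kronecker products, and the Eckart–Young theorem are all unnecessary.

Several ingredients are borrowed. Facts 1 and 2 below are essentially those of Baldi and Hornik, and their proofs condense the original ones, using invariant subspaces as Valavi *et al.* do. Rank one perturbations of both layers appear in Ha *et al.*, and 2 × 2 Hessian blocks underlie the eigenvalue formulas of Valavi *et al.* Chitour, Liao, and Couillet (2018) restrict the Hessian of a wide linear network to a plane, and Cheridito, Jentzen, and Rossmannek (2021) restrict that of a nonlinear network to one neuron. The contribution here is to put the calculation in a form, Fact 3, that needs no preparation of the data and settles all saddles at once.

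The notation is as follows. Primes denote transposes, $\langle M,N\rangle=\operatorname{tr}M'N$, and $\|M\|^2=\langle M,M\rangle$. The inputs and targets are the columns of real $n\times T$ matrices $X$ and $Y$. With $p\le n$ hidden units, the weights are a $p\times n$ matrix $B$ and an $n\times p$ matrix $A$. The global map is $W=AB$, and the error is

$$E(A,B)=\|Y-ABX\|^2. \tag{1}$$

Write $\Sigma_{XX}=XX'$, $\Sigma_{YX}=YX'$, and so on. Define the regression matrix, the fitted targets, and their covariance by

$$L=\Sigma_{YX}\Sigma_{XX}^{-1},\qquad Z=LX,\qquad \Sigma=ZZ'=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}.$$

Until Appendix B, the hypotheses are those of Baldi and Hornik: $\Sigma_{XX}$ is invertible, and $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$, with orthonormal eigenvectors $u_1,\dots,u_n$. For an index set $J$, the matrix $U_J$ has columns $u_j$, $j\in J$. The orthogonal projection onto the column space of $A$ is denoted by $P$.

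For invertible $C$, the pairs $(A,B)$ and $(AC,C^{-1}B)$ are called *equivalent*. This linear change of variables preserves $E$, and hence the critical points and their nature. A *saddle* is a critical point that is neither a local minimum nor a local maximum.

## 2. MAIN RESULTS: THE LANDSCAPE OF $E$

The theorem of Baldi and Hornik is the following.

*The local minima of $E$ form one equivalence class and are global. Their map $W$ is least squares regression followed by projection onto the span of $u_1,\dots,u_p$. Every other critical point, of any rank, is a saddle.*

The four facts below contain all four facts of the original paper.

**Fact 1:** $E$ is convex in $B$ for fixed $A$, and in $A$ for fixed $B$. The respective minimizers are the solutions of

$$A'AB\Sigma_{XX}=A'\Sigma_{YX}, \tag{2}$$

$$AB\Sigma_{XX}B'=\Sigma_{YX}B'. \tag{3}$$

If the fixed matrix has rank $p$, the convexity is strict, and the minimizer is $\hat B(A)=(A'A)^{-1}A'L$, respectively $\hat A(B)=\Sigma_{YX}B'(B\Sigma_{XX}B')^{-1}$.

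**Fact 2:** Every critical point satisfies

$$W=PL,\qquad P\Sigma=P\Sigma P=\Sigma P. \tag{4}$$

When $A$ has rank $p$, these conditions are also sufficient, and the first is equivalent to $B=\hat B(A)$. The critical points of all ranks are exactly the pairs

$$A=[\,U_J,\;0\,]\,C,\qquad B=C^{-1}\begin{bmatrix}U_J'L\\ N\end{bmatrix}, \tag{5}$$

where $|J|\le p$, $C$ is invertible, and the block $N$ of $p-|J|$ rows satisfies $(I-U_JU_J')\Sigma_{YX}N'=0$. At such a point,

$$W=U_JU_J'L,\qquad E=\operatorname{tr}\Sigma_{YY}-\sum_{j\in J}\lambda_j. \tag{6}$$

Since $\Sigma$ is invertible, so is $L$. Thus $A$ and $B$ both have full rank exactly when $|J|=p$. The blocks $0$ and $N$ are then absent, and there are $\binom np$ such classes.

**Fact 3:** Let $(A,B)$ be critical. Consider one hidden unit, with column $a$ in $A$, row $b$ in $B$, and row of activities $h=bX$. Let $u$ be a unit vector with $u'A=0$, and put $\lambda=u'\Sigma u$. For real $r,s$, replacing

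$$a\ \text{ by }\ a+ru,\qquad b\ \text{ by }\ b+s\,u'L$$

changes $E$ by exactly

$$\|h\|^2r^2-2\lambda rs+\lambda\|a\|^2s^2+\lambda r^2s^2. \tag{7}$$

If $\|a\|^2\|h\|^2<\lambda$, the Hessian of $E$ is indefinite and $(A,B)$ is a saddle.

**Fact 4:** The critical points with $J=\{1,\dots,p\}$ are global minima. All the others are saddles with indefinite Hessian.

In the auto-associative case $Y=X$, one has $L=I$ and $\Sigma=\Sigma_{XX}$. The optimal $W$ is then the projection onto the $p$ leading principal directions of the inputs.

*Remark:* In Fact 3, the parameter $s$ lets the missing signal $u'Z$ into the hidden unit, and $r$ sends it on to the output. The quantity $\|a\|^2\|h\|^2=\|ah\|^2$ measures what the unit already contributes to the output. It is allowed to vanish, which is why deficient rank needs no separate treatment.

## 3. CONCLUDING REMARKS ON THE ALGORITHMS

Expression (7) is nonnegative on the axes $r=0$ and $s=0$. To descend from a saddle, both layers must move, but only at one hidden unit.

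Since (7) is exact, it also gives a step size. Suppose that $\mu=\|ah\|^2$ satisfies $0<\mu<\lambda$. Choosing $r,s>0$ with $\|h\|r=\sqrt\lambda\,\|a\|s$ and $rs=1-\sqrt{\mu/\lambda}$ lowers the error by $(\sqrt\lambda-\sqrt\mu)^2$.

Baldi and Hornik also mention, without proof, an extension to several hidden layers. That extension is not treated here. Deeper networks can have saddles without negative curvature (Kawaguchi, 2016), so they require a further argument.

## REFERENCES

Baldi, P., & Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, **2**, 53–58.

Cheridito, P., Jentzen, A., & Rossmannek, F. (2021). *Landscape analysis for shallow neural networks: Complete classification of critical points for affine target functions*. arXiv:2103.10922.

Chitour, Y., Liao, Z., & Couillet, R. (2018). *A geometric approach of gradient descent algorithms in linear neural networks*. arXiv:1811.03568.

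Ha, W., Liu, H., & Barber, R. F. (2018). *An equivalence between stationary points for rank constraints versus low-rank factorizations*. arXiv:1812.00404.

Kawaguchi, K. (2016). *Deep learning without poor local minima*. arXiv:1605.07110.

Lejay, A., Lenotre, L., & Toubra, S. (2026). *The thalweg and the loss landscape of deep linear networks without Hessians*. arXiv:2611.26671.

*Race to the bottom* (n.d.). Benign landscape of low-rank approximation: Parts I and II. OPTIM@EPFL blog.

Trager, M., Kohn, K., & Bruna, J. (2020). Pure and spurious critical points: A geometric study of linear networks. *International Conference on Learning Representations*. arXiv:1910.01671.

Valavi, H., Liu, S., & Ramadge, P. J. (2020). *The landscape of matrix factorization revisited*. arXiv:2002.12795.

Zhou, Y., & Liang, Y. (2018). Critical points of linear neural networks: Analytical forms and landscape properties. *International Conference on Learning Representations*. arXiv:1710.11205.

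Zhu, Z., Soudry, D., Eldar, Y. C., & Wakin, M. B. (2018). *The global optimization geometry of shallow linear neural networks*. arXiv:1805.04938.

## APPENDIX A: MATHEMATICAL PROOFS

Put $R=Z-WX=(L-W)X$. Since $(Y-Z)X'=0$, the Pythagorean theorem gives

$$E=\|Y\|^2-\|Z\|^2+\|R\|^2. \tag{8}$$

**Proof of Fact 1:** The gradients of $E$ in $B$ and $A$ are $-2A'RX'$ and $-2RX'B'$. Their vanishing is (2) and (3). In each factor, $E$ is the squared norm of an affine map, so it is convex and is minimal exactly where that gradient vanishes. If the fixed factor has rank $p$, the affine map is injective, because $X$ has rank $n$. The convexity is then strict, and solving (2) or (3) gives the stated formulas. ∎

**Proof of Fact 2:** Multiplying $A'RX'=0$ on the right by $(L-W)'A$ gives $(A'R)(A'R)'=0$. Hence (2) and (3) are equivalent, respectively, to

$$A'R=0,\qquad R(BX)'=0. \tag{9}$$

The first equation says $PR=0$, that is, $WX=PZ$, or $W=PL$. Given this, $R=(I-P)Z$, and the second equation multiplied on the right by $A'$ becomes

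$$(I-P)\Sigma P=0.$$

Together with its transpose, this gives (4). Multiplication by $A'$ is reversible when $A$ has rank $p$, which proves sufficiency in that case.

At a critical point, the column space of $A$ is thus invariant under the symmetric matrix $\Sigma$, so it is spanned by eigenvectors $u_j$, $j\in J$. Then $P=U_JU_J'$ and $\|Z\|^2-\|R\|^2=\|PZ\|^2=\sum_{j\in J}\lambda_j$, which proves (6). Taking as columns of $C^{-1}$ preimages under $A$ of these $u_j$, followed by a basis of $\ker A$, gives $A=[U_J,0]C$.

It remains to solve (9) for $B$ when $A$ has this form. By equivalence, take $C=I$. The first equation says that the upper block of $B$ is $U_J'L$. The second then reads $(I-P)\Sigma U_J=0$, which is automatic, and $(I-P)\Sigma_{YX}N'=0$ for the lower block $N$. This proves (5) in both directions. ∎

**Proof of Fact 3:** Let $z=u'Z$. Then $\|z\|^2=\lambda$, and $u'R=z$ because $u'A=0$. By (9), $a'R=0$ and $Rh'=0$, so also $zh'=0$. The output $ABX$ changes by

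$$\Delta=(a+ru)(h+sz)-ah=r\,uh+s\,az+rs\,uz.$$

The three terms are mutually orthogonal, since $u'a=0$ and $zh'=0$. The first two are orthogonal to $R$, while $\langle R,uz\rangle=u'Rz'=\lambda$. By (8), the error changes by $\|\Delta\|^2-2\langle R,\Delta\rangle$, which is (7).

The quadratic part of (7) has determinant

$$\lambda\,(\|a\|^2\|h\|^2-\lambda).$$

If $\|a\|^2\|h\|^2<\lambda$, this is negative, so the quadratic part takes both signs. ∎

**Proof of Fact 4:** Take a critical point with $J\ne\{1,\dots,p\}$. By equivalence, assume $A=[U_J,0]$. Since $|J|\le p$, some $k\le p$ is missing from $J$, and $u_k'A=0$. At most $k-1<p$ columns of $A$ are among $u_1,\dots,u_k$, so some column $a$ belongs to $\{u_{k+1},\dots,u_n,0\}$.

Let $h$ be the row of activities of that unit. The columns of $A$ are orthogonal, so $a'R=0$ reads $a'Z=\|a\|^2h$. As $\|a\|^4=\|a\|^2$,

$$\|a\|^2\|h\|^2=\|a'Z\|^2=a'\Sigma a<\lambda_k. \tag{10}$$

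Fact 3 with $u=u_k$ shows that the point is a saddle with indefinite Hessian.

Finally, the products $AB$ form the closed set of matrices of rank at most $p$, and $\|Y-WX\|\to\infty$ as $\|W\|\to\infty$. So $E$ attains its minimum. A minimizer is critical and is not a saddle, so it has $J=\{1,\dots,p\}$. By (5), all critical points with this $J$ are equivalent, and hence all are global minima. ∎

## APPENDIX B: THE CASE OF ARBITRARY DATA

The theorem is now proved. This appendix shows that the argument survives the removal of its hypotheses.

Let $X$ be any $n\times T$ matrix, $Y$ any $m\times T$ matrix, and $p\ge1$. Project the rows of $Y$ orthogonally onto the row space of $X$, and write the result as $Z=LX$ for some $L$. Let $\Sigma=ZZ'$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$, and put $\rho=\min(p,\operatorname{rank}\Sigma)$.

*The minimum of $E$ is $E_*=\operatorname{tr}\Sigma_{YY}-(\lambda_1+\dots+\lambda_\rho)$. Every critical point with a different value is a saddle with indefinite Hessian.*

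Equations (8) and (9), the relations $WX=PZ$ and $(I-P)\Sigma P=0$, and Fact 3 hold with the same proofs. Given a critical point, diagonalize $\Sigma$ on the column space of $A$ and on its orthogonal complement. Number the eigenvectors by decreasing eigenvalue, *breaking ties in favor of those in the column space of $A$*. As before, $A=[U_J,0]$ up to equivalence, and $E=\operatorname{tr}\Sigma_{YY}-\sum_{j\in J}\lambda_j$.

If $J$ contains $1,\dots,\rho$, this value is $E_*$. Otherwise some $k\le\rho$ is missing from $J$. Then $\lambda_k>0$, and the rule for ties gives $\lambda_j<\lambda_k$ for every $j\in J$ with $j>k$. The column chosen in the proof of Fact 4 therefore satisfies (10), and Fact 3 applies.

Lastly, the outputs $ABX$ are exactly the matrices of rank at most $p$ whose rows lie in the row space of $X$. This set is closed, so it contains a point nearest to $Y$. A corresponding pair $(A,B)$ is critical and is not a saddle, so its error is $E_*$. ∎
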